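# Re-identification in Hashed Respondent-Driven Samples: Anonymity Ends at Three Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a hidden population can be estimated from one respondent-driven sample in which subjects report hash codes for themselves and their contacts. Such designs are described as anonymous because many people share each code. We ask how small the hash space must be for the sample as a whole to be anonymous to an observer who knows the network.

The critical size is three, however large the population. In bounded-degree configuration graphs, three or more codes narrow all but polylogarithmically many subjects to a few candidates, whatever the recruitment pattern. In regular graphs, $m\ge3$ codes identify such a subject exactly with probability at least $1-1/(m-1)-o(1)$. With two codes, in regular graphs of large degree, no method can narrow a subject to $o(n)$ of the $n$ individuals, even from a sample of polynomial size. At degree $d$ this protection lasts up to order $\sqrt{d/\log d}$ coupons per subject, and that order is sharp.

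We also show that sixteen codes identify subjects in every network of at least logarithmic degree whose members have sufficiently different contacts, however clustered it is. Shrinking the hash space is therefore not a workable defense against an informed observer.

---

Respondent-driven sampling (RDS) reaches a stigmatized population by having subjects pass coupons to their peers [Hec97]. Khan, Lee, Fellows and Dombrowski [KLFD17] estimate the size of such a population from the overlap between the subjects and the contacts they report. To protect both, they replace identities by the values of a random hash function $\psi:V\to\Omega$, following the telefunken code [DKW+12] and privatized network sampling (see also [Fel22]). Their experiments use between 2,000 and 256,000 codes, and they regard a smaller hash space as giving more anonymity at the cost of a less stable estimate.

Their privacy argument concerns one code at a time. With 40,000 people and 2,000 codes, a code points to about twenty people. The investigator, however, holds a referral tree in which every subject carries a code and a list of contacts' codes. The hash function is not secret, since it is computed from features such as telephone digits. An observer who knows the contact network, for example from call records, can search it for places where the tree fits. A successful search attaches names to the subjects' survey answers.

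One might expect to defeat this search by making the hash space much smaller than a typical degree, so that every recruit could be confused with many other contacts of the recruiter. Two effects compete here. A referral can go to any of about $d$ people, while the code counts among a person's $d$ contacts are spread over about $d^{(|\Omega|-1)/2}$ values. These balance at $|\Omega|=3$. We prove that the observer wins in this borderline case, and that with two codes every observer can be defeated.

## 1 Background

Three lines of earlier work bear on the question.

- **Structural attacks** locate people in a graph whose labels have been removed [HMJ+08, NS09]. The closest to ours is that of Backstrom, Dwork and Kleinberg [BDK07], who search a large graph for a small known subgraph. They prove success when the attacker creates the subgraph, and evaluate a passive version empirically. Here the subgraph is a tree that the observer does not choose, and in a regular graph its shape gives essentially no help. That hashing alone offers little protection to enumerable identifiers is well known [DKCL18], but that objection disappears when there are only a few codes.

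- **Graph alignment** seeks thresholds for matching two correlated random graphs [CK16], possibly with attributes [ZWWW21]. Its sparse form leads to recursive tests on pairs of trees [GMS24]. The test in Section 3.2 is modeled on these.

- **Reconstruction from random labels** asks when an unknown graph can be recovered from its neighborhoods [MR19] or from the colors seen by a random walk. Nguyen [Ngu26] shows that the latter is possible for all connected graphs exactly when the number of colors is much larger than $n^{4/3}$. In our problem the colored graph is known, and the position of the sample is unknown.

We know of no earlier threshold, or proof of anonymity, for hashed RDS. Two further techniques are borrowed. Section 2.3 selects well-separated witnesses in the manner of Beck [Bec91]. Section 3.1 uses fractional moments and size-biasing, as in the theory of directed polymers [ED92, Bir04].

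Section 2 gives re-identification bounds for large hash spaces (2.1), for three codes (2.2), and for clustered networks (2.3). Section 3 proves that two codes give anonymity when coupons are few (3.1) and fail when they are many (3.2). Section 4 discusses the results and their limitations.

## 2 New Re-identification Bounds

**Notation 1.** The network $G=(V,E)$ has $n$ vertices, with degrees $d(v)$ between $\delta\ge1$ and $\Delta\ge2$. We write $N(v)$ for the contacts of $v$, and $N[W]$ for a set $W$ together with its contacts. A configuration graph is obtained by pairing half-edges uniformly at random, and may have loops and parallel edges. The codes $\psi(v)$ are independent and uniform on $\Omega$, and $m=|\Omega|$. Logarithms are natural unless a base is shown.

**Definition 1.** The *record* of $v$ is the pair $\rho(v)$ consisting of $\psi(v)$ and the multiset of codes on $N(v)$. Let $T$ be a referral tree, whose vertices we call *subjects*. A *placement* of $T$ is an injective map $\varphi:T\to V$ that preserves adjacency. Its *transcript* is $Y(\varphi)=(\rho(\varphi_s))_{s\in T}$. The sample is a placement $X$, and $Y=Y(X)$.

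Given $T$, the transcript is equivalent to the data collected in [KLFD17, Section 4]. When there are several seeds, the results of this section apply to each referral tree.

**Assumption 1.** The hash function is independent of $(G,T,X)$. The observer knows $G$, $\psi$, $T$ and $Y$.

**Definition 2.** An *explanation* is a placement $\varphi$ with $Y(\varphi)=Y$. The *anonymity set* of a subject $t$ is
$$\mathcal A(t)=\{\varphi_t : \varphi \text{ is an explanation}\}.$$
The observer can compute this set, and it always contains $X_t$.

### 2.1 Identifying Subjects from Their Own Codes in Arbitrary Graphs

When codes are much more numerous than contacts, a short referral chain is enough.

**Proposition 1.** *If $T$ contains a path $t=t_0,\dots,t_\ell$, then in any graph*
$$\Pr(|\mathcal A(t)|>1)\le \frac1m\binom{\ell+1}{2}+\sum_{i=1}^{\ell}\Big(\frac{\Delta}{m}\Big)^i+\frac{n\Delta^\ell}{m^{\ell+1}}.$$
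*This remains true if subjects report only their own codes.*

*Proof.* The first term bounds the probability that two members of the chain share a code. If none do, an explanation sends every misplaced member to a vertex off the chain. Suppose that it misplaces $t$. If $t_i$ is the first correctly placed member, there are at most $\Delta^i$ choices for the images of $t_0,\dots,t_{i-1}$, and each has the right codes with probability $m^{-i}$. If no member is correctly placed, there are at most $n\Delta^\ell$ choices, each with probability $m^{-\ell-1}$. ∎

Take the most protective setting tested on synthetic networks in [KLFD17], namely $n=40{,}000$ and $m=2{,}000$. If $\Delta\le30$, a chain of four subjects identifies its first member with probability above 98%.

### 2.2 Identifying Subjects with Three Codes in Configuration Graphs

For small hash spaces we use the contacts' codes. Let $p_m(f)$ be the largest probability that $f$ independent uniform codes form a prescribed multiset.

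**Lemma 1.** *The function $p_m(f)$ is nonincreasing in $f$. Moreover:*

1. *if $m\ge3$, then $p_m(f)\le 1/(f+1)$;*
2. *if $m\ge16$, then $p_m(f)\le C(f+1)^{-15/2}$ for an absolute constant $C$.*

*Proof.* A balanced multiset is the most likely, so
$$p_m(f)=\prod_{i=1}^f\frac{i}{m\lceil i/m\rceil},$$
and each factor is at most 1. For $g(f)=(f+1)p_3(f)$ this gives $g(0)=1$ and
$$g(3k+1)=g(3k+2)=\frac{3k+2}{3k+3}\,g(3k),\qquad g(3k+3)=\frac{(3k+2)(3k+4)}{(3k+3)^2}\,g(3k).$$
This proves assertion 1 for $m=3$. Stirling's formula gives assertion 2 for $m=16$.

For larger $m$, put $j=\lfloor f/m\rfloor$. Then
$$p_m(f)=\Pr(\mathrm{Bin}(f,1/m)=j)\;p_{m-1}(f-j).$$
If $j=0$, this is at most $p_{m-1}(f)$. If $j\ge1$, the first factor is at most the largest atom of $\mathrm{Bin}(m,1/m)$, which is $(1-1/m)^{m-1}\le1/2$. Also $(f+1)/(f-j+1)\le m/(m-1)$. Hence $\sup_f(f+1)^\alpha p_m(f)$ does not increase from $m-1$ to $m$ whenever $(m/(m-1))^\alpha\le2$. This holds for $\alpha=1$, $m\ge4$, and for $\alpha=15/2$, $m\ge17$. ∎

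**Definition 3.** Let $\varphi$ be a placement of a subtree $U\subseteq T$, and let $\tau_s$ be the degree of $s$ in $U$. The subject $s$ is *crowded* unless $\varphi_s$ has $d(\varphi_s)-\tau_s$ distinct contacts that lie outside $\varphi(U)$ and are adjacent to no other vertex of $\varphi(U)$. When they exist, these are its *free contacts*. The placement is *clean* if no subject is crowded.

The next lemma shows that the bound $1/(f+1)$ exactly cancels the number of ways to continue a referral chain.

**Lemma 2.** *Let $m\ge3$. Let $U\subseteq T$ be a subtree with $u\ge2$ subjects and $\ell$ leaves, and suppose that $z$ subjects are crowded under $X|_U$. Fix a leaf $o$ and a vertex $w$. With probability at least $1-\Delta^{z+\ell-2}m^{-u}$, no placement $\varphi$ of $U$ with $\varphi_o=w$ both lies at distance at least 3 from $X(U)$ and reproduces the records on $U$.*

*Proof.* Write $d_s=d(X_s)$. Only placements with $d(\varphi_s)=d_s$ for all $s$ can match. With $(a)_j$ the falling factorial, there are at most $d_o\prod_s(d_s-1)_{\tau_s-1}$ of them.

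Fix one, and reveal the codes on $N[\varphi(U)]$, which is disjoint from $N[X(U)]$. The codes on $X(U)$ then take the required values with probability $m^{-u}$. Given these, the free contacts of each uncrowded $s$ must carry a prescribed multiset. These events are independent, and by Lemma 1 they have probabilities at most $1/(d_s-\tau_s+1)$. Including the same factor for a crowded subject costs at most $\Delta$. The expected number of matching placements is therefore at most
$$\Delta^z m^{-u}\,d_o\prod_s\frac{(d_s-1)_{\tau_s-1}}{d_s-\tau_s+1}\le\Delta^z m^{-u}\prod_{s:\,\tau_s\ge2}(d_s-1)_{\tau_s-2}.$$
Finally, $\sum_{\tau_s\ge2}(\tau_s-2)=\ell-2$. ∎

A false chain may also run beside the true chain, or along it.

**Lemma 3.** *Let $m\ge3$, $k\ge2$ and $K=4k+2$. Let $x_1,\dots,x_K$ be the image under $X$ of a path in $T$, and suppose that the ball of radius $2K$ about $x_1$ induces a tree. Fix a vertex $w$. The probability that some path $w=w_1,\dots,w_K$ has $w_i\ne x_i$ and $\rho(w_i)=\rho(x_i)$ for all $i$ is at most $2K^2\Delta^3m^{-k}$.*

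*Proof.* Call a vertex *remote* if it is at distance at least 3 from the true chain. A false path with a non-remote vertex lies inside the tree. Its non-remote vertices are then consecutive. All but at most four of them lie on the true chain, which they follow in one direction. So one of three cases occurs.

- The first $k$ vertices are remote. By Lemma 2, this has probability at most $m^{-k}$.
- There are $k$ consecutive remote vertices, the first at distance exactly 3 from the chain. There are at most $K^2\Delta^3$ choices for that vertex and its index, and Lemma 2 applies to each.
- There are $2k$ consecutive vertices on the chain. They can be chosen in at most $2K^2$ ways. Each choice imposes $2k$ equations $\psi(x_i)=\psi(x_{\sigma(i)})$, where $\sigma$ is injective and has no fixed point. The orbits of $\sigma$ are paths and cycles of length at least 2, so at least $k$ of the equations are independent.

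The total is at most $(1+K^2\Delta^3+2K^2)m^{-k}$. ∎

The next proposition is the first half of the threshold.

**Proposition 2.** *For each $\Delta$ there is a constant $C$ such that a configuration graph with degrees in $[\delta,\Delta]$ has the following property with probability $1-o(1)$. For every $m\ge3$ and every sample $(T,X)$, all but at most $(\log n)^C$ subjects $t$ satisfy*
$$\Pr_\psi\big(|\mathcal A(t)|>j\big)\le\frac{\Delta/\delta}{j\,(m-1)}+o(1)\qquad(j=1,2,\dots).$$
*The error terms depend only on $n$ and $\Delta$.*

*Proof.* Take $k=\lceil6\log_3\log n\rceil$ and $K=4k+2$. All constants may depend on $\Delta$.

*Step 1: two properties of the graph.* Call a vertex *bad* if its ball of radius $2K$ does not induce a tree. Exploring the ball shows that this has probability $O(\Delta^{4K+4}/n)$. By Markov's inequality, with high probability there are only $(\log n)^{O(1)}$ bad vertices.

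A connected subgraph with $v$ vertices and $v+g$ edges is described by a root, a spanning tree specified by half-edge numbers, and $g+1$ further pairs of half-edges. For $v=O(\log n)$, the expected number of such subgraphs is at most $n\,2^{\Delta v}(2v^2\Delta^2/n)^{g+1}$. So for a large constant $g$, with high probability there is none with $v\le5(\Delta+1)\log_3n$.

Fix a graph with both properties. If a subtree $U$ has at most $5\log_3n$ subjects, the edges incident to $X(U)$ consist of the referral edges, one edge to each outside contact, and at most $g$ others. Hence at most $2g$ subjects of $U$ are crowded.

*Step 2: choosing a subtree.* Put $k_0=\lceil2\log_3\Delta\rceil$. Delete from $T$ the subjects at bad vertices. Then discard every remaining component with fewer than $\Delta^{2K}+4\Delta^{k_0}\log_3n$ subjects. Only $(\log n)^{O(1)}$ subjects are lost.

Let $t$ be a surviving subject. Its component contains a path $P=(t=t_0,\dots,t_{2K-1})$. Starting from $U=P$, repeatedly add the path to a subject of the component at distance $k_0$ from $U$, and stop once $u=|U|\ge4\log_3n$. The component is large enough for this. Each addition creates at most one leaf, so $\Delta^{\ell-2}\le\Delta^{u/k_0}\le3^{u/2}$.

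*Step 3: locating the sample.* We exclude two events.

The first is that a placement of $U$ at distance at least 3 from $X(U)$ reproduces its records. By Lemma 2, this has probability at most $n\Delta^{2g}3^{-u/2}=o(1)$.

The second is that the event of Lemma 3 occurs for some path of $K$ subjects in $U$ and some $w$ within distance 2 of $X(U)$. There are at most $u^2$ paths and $2u\Delta^2$ such vertices, so this has probability $O(u^3K^23^{-k})=o(1)$.

Suppose that neither occurs, and let $\varphi$ be an explanation. Call $s\in U$ *correct* if $\varphi_s=X_s$, and *near* if $\varphi_s$ is within distance 2 of $X(U)$. Some subject is near, and every neighbor of a correct subject is near. Consequently, a path in $U$ that starts at a near subject never has $K$ consecutive incorrect subjects.

Follow the path from a near subject to $P$, and continue to the farther end of $P$. This shows that $P$ contains a correct subject. If $t_i$ is the first one, following $P$ back to $t$ shows that $i<K$.

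*Step 4: counting the remaining candidates.* Write $x_a=X_{t_a}$. Outside the excluded events, every element of $\mathcal A(t)\setminus\{X_t\}$ is the end of a path $x_i,w_{i-1},\dots,w_0$ with $1\le i<K$, $w_{i-1}\ne x_{i-1}$, and $\rho(w_a)=\rho(x_a)$ for all $a<i$.

At most $\Delta\prod_{0<a<i}(d(x_a)-1)$ such paths have the right degrees. The false and true paths lie in different branches of the tree about $x_i$. Reveal all codes outside the true branch. As in Lemma 2, the records then match with probability at most
$$\frac{m^{-i}}{d(x_0)}\prod_{0<a<i}\frac1{d(x_a)-1}.$$
The expected number of matching paths is thus at most $(\Delta/\delta)\sum_{i\ge1}m^{-i}$. Markov's inequality completes the proof. ∎

The proof uses only $O(\log n)$ subjects at a time. For a given $U$, all its placements can be listed in time polynomial in $n$.

### 2.3 Identifying Subjects in the Presence of Clustering

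Configuration graphs have few short cycles, and one might hope that clustering hides subjects. In a complete graph it does, since a record there reveals only one code. The next proposition shows that it does not help when people's contacts differ enough.

**Definition 4.** The *separation* $\sigma$ of a simple graph is the minimum of $|N(v)\setminus N[w]|$ over distinct vertices $v,w$ of equal degree.

**Proposition 3.** *Let $G$ be any simple graph, and put $j=\lceil\log_2n\rceil+1$ and $q=p_m(\sigma)$. Suppose that $16j^2\Delta^5q\le1$ and that $T$ has at least $4j\Delta^2$ subjects. Then every subject $t$ satisfies*
$$\Pr(|\mathcal A(t)|>1)\le \frac1{j\Delta^2}.$$

*Proof.* For distinct $v,w$, the probability that $\rho(v)=\rho(w)$ is at most $q$, even conditionally on all codes outside $N(v)\setminus N[w]$. Choose a subtree $U\ni t$ with $u=4j\Delta^2$ subjects, and let $\varphi$ be an explanation that misplaces $t$.

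If $\varphi$ is correct somewhere on $U$, some correct subject has an incorrect neighbor $s$ in the direction of $t$. There are at most $u\Delta$ possibilities for the pair $(X_s,\varphi_s)$. This case has probability at most $u\Delta q$.

Otherwise, scan $U$ from $t$ so that each later subject is adjacent to an earlier one, and maintain a set $W\subseteq V$, initially empty. *Select* $s$ if at least one of $X_s,\varphi_s$ is at distance at least 3 from $W$, and in that case add both to $W$. At the end, all of $X(U)$ is within distance 2 of $W$. A ball of radius 2 has at most $2\Delta^2$ vertices, so at least $j$ subjects were selected.

Consider the first $j$ selected pairs $(s,\varphi_s)$. The first has $n$ possibilities. In each later pair, $\varphi_s$ is within distance 3 of the current $W$, because $s$ has an earlier neighbor. So that pair has at most $u\cdot2j\Delta^3$ possibilities.

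The earlier matches depend only on codes in $N[W]$, and one of $X_s,\varphi_s$ has no contact in that set. Each match therefore has conditional probability at most $q$. This case has probability at most
$$nq\,(8j^2\Delta^5q)^{j-1}\le q.$$
The two cases total at most $5j\Delta^3q\le1/(j\Delta^2)$. ∎

**Corollary 1.** *Fix $\gamma>0$. Suppose that $m\ge16$, $\Delta\ge\log n$, $\sigma\ge\gamma\Delta$ and $|T|\ge4j\Delta^2$. Then each subject is identified exactly with probability $1-o(1)$.*

*Proof.* By Lemma 1, $j^2\Delta^5q=O(\Delta^{-1/2})$. ∎

For example, let everyone belong to two cliques of size $k\ge\log n$, with any two cliques sharing at most one person. Then $\Delta=2k-2$, $\sigma\ge k-3$, and the clustering coefficient is about $1/2$. The telefunken encoding produces sixteen codes from just two telephone digits.

## 3 Preserving Anonymity with Two Codes

**Assumption 2.** In this section $G$ is a $d$-regular configuration graph, $d$ is fixed, and $n\to\infty$. The tree $T$ is prescribed and has $r\ge2$ subjects. The seed is uniform on $V$. Each recruit is drawn uniformly from the recruiter's unsampled contacts, with any convention if none remain. Unless stated otherwise, $\Omega=\{0,1\}$.

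### 3.1 Anonymity when Coupons Are Few

A large anonymity set does not by itself protect a subject, since some candidates may be far more likely than others. The next proposition bounds the success of every method.

**Proposition 4.** *Suppose that each subject recruits at most $c$ others, where*
$$c+1\le\frac1{3000}\sqrt{\frac d{\log d}},\qquad r\le n^{1/2-1/\log d}.$$
*Let $t$ be any subject, and let $L=L(G,\psi,Y)$ be any list of at most $\varepsilon n$ vertices. Then*
$$\Pr(X_t\in L)\le\Big(400\,\varepsilon\sqrt{d\log d}\Big)^{1/3}+o(1).$$

A typical record is shared by order $n/\sqrt d$ people. So the entire transcript shortens the observer's list by at most a factor $O(\sqrt{\log d})$ beyond what the subject's own record achieves.

*Proof.* Put $\kappa=c+1$, $\eta=1/\log d$, $\theta=1-\eta$ and $M=2\sqrt{d\log d}$. The hypothesis implies $\theta\ge0.95$, $\kappa\le M$ and $64M\le d$. Let $\tau_s\le\kappa$ be the degree of $s$ in $T$, and root $T$ at $t$.

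*Step 1: reduction to a fractional moment.* Exploring the sample shows that $X$ is clean with probability $1-O(r^2/n)$. Given $G$, each clean placement is sampled with probability $1/(nN_0)$, where $N_0=d\prod_s(d-1)_{\tau_s-1}$. This does not depend on which subject is the seed.

The transcript $y$ of a clean placement is equivalent to the subjects' own codes together with the numbers $f_s$ of ones among their $D_s=d-\tau_s$ free contacts. Its law is
$$Q(y)=\prod_s\tfrac12B_s(f_s),\qquad B_s(f)=\binom{D_s}{f}2^{-D_s}.$$
Define
$$Z(v,y)=\frac{\#\{\text{clean }\varphi:\ \varphi_t=v,\ Y(\varphi)=y\}}{N_0\,Q(y)}.$$
Then $\Pr(X\text{ clean},X_t=v,Y=y\mid G,\psi)=Q(y)Z(v,y)/n$. Apply Hölder's inequality under the law in which $(G,\psi)$, a uniform $v$, and $y\sim Q$ are independent. This gives
$$\Pr(X\text{ clean},X_t\in L)\le\big(H^{1/\theta}\varepsilon\big)^{\theta/(1+\theta)},\qquad H=E\big[Z(X_t,Y)^\theta;\ X\text{ clean}\big].$$
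We have $\theta/(1+\theta)\ge1/3$ and $(64M)^{1/\theta}\le64M\,e^{1/\theta}\le400\sqrt{d\log d}$. It therefore suffices to prove that $H\le64M$ for large $n$.

*Step 2: overlaps between two samples.* Condition on a clean $X$ and on the edges incident to $X(T)$. The other half-edges are still paired uniformly, and $Y\sim Q$. Draw a second sample $\varphi$, with $t$ as its seed and $\varphi_t=X_t$. Then
$$Z(X_t,y)=\Pr(\varphi\text{ clean},\,Y(\varphi)=y\mid G,\psi,X)/Q(y).\tag{1}$$

For clean $\varphi$, let $A=\{s:\varphi_s\in X(T)\}$, and define an injection $\pi:A\to T$ by $\varphi_s=X_{\pi s}$. It preserves adjacency, because $X$ is clean. The *top* of a component of $A$ is its subject nearest to $t$.

The edges incident to $\varphi(T)$ form a tree, which we orient away from $\varphi_t$. Such an edge is a *hit* if it is not incident to $X(T)$ and its head is a free contact of $X$. We name a hit by the subject at its tail, its half-edge number there, and its half-edge at the head. There are at most $r^2d^3$ names.

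The *pattern* $\omega$ of $\varphi$ consists of $\pi$ and the names of its hits. Let $J$ be the number of hits, and $a$ the number of components of $A$. Each free contact of $X$ has exactly one edge to $X(T)$. This has two consequences.

(i) If $s\ne t$ is a top, its parent is placed at a free contact of $X_{\pi s}$, and that vertex is the head of a hit. The hit determines $\pi s$, and $s$ is one of at most $\kappa^2$ grandchildren of the subject at its tail. Each hit produces at most one top.

(ii) Let $\Gamma$ be the set of $s\notin A$ that have, under $\varphi$, a free contact $w\in N[X(T)]$. If $w\notin X(T)$, then $\varphi_s$ is the tail of a hit. If $w\in X(T)$, then $\varphi_s$ is the head of a hit. Hence $|\Gamma|\le2J$.

Now generate $\varphi$ outward from $t$, pairing each subject's half-edges before choosing its recruits, and stop if cleanness fails. A named hit requires a specified new pairing, which has conditional probability at most $1/(nd-4rd)\le1/n$. Each non-top member of $A$ requires a specified recruit, which has conditional probability at most $1/(d-\kappa)\le2/d$. Thus
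$$\Pr(\varphi\text{ is clean with pattern }\omega)\le n^{-J}(2/d)^{|A|-a}.\tag{2}$$

*Step 3: reproducing the transcript.* Fix $G$ and a clean $\varphi$ with pattern $\omega$, and condition on $Y=y$. Let $b_s$ be the total number of ones among the contacts of $s$ according to $y$. For $s\in A$, a match requires $b_s=b_{\pi s}$. We ignore the requirements at subjects in $\Gamma$.

Let $s\notin A\cup\Gamma$. Its free contacts lie outside $N[X(T)]$, so they give the right count with probability $B_s(f_s)$, independently. If $s$ is not adjacent to $A$, then $\varphi_s$ also lies outside $N[X(T)]$, and its code is right with probability $1/2$.

Otherwise, $\varphi_s$ is a free contact of $X_{\pi s'}$ for exactly one $s'\in A$. Given $Y=y$, the codes on each set of free contacts of $X$ are arranged uniformly and independently. If such a set has size $D$ and contains $f$ ones, then $i\le\kappa$ specified members have specified codes with probability at most
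$$\Big(\frac{\max(f,D-f)}{D-\kappa}\Big)^i\le2^{-i}\exp\Big(\frac{2\kappa(|2f-D|+\kappa)}d\Big).$$
Write $h_s(f)\ge1$ for the exponential factor when $D=D_s$. Since $\frac12B_s(f_s)\ge2^{-d}$ and $|\Gamma|\le2J$, we obtain
$$\frac{\Pr(Y(\varphi)=y\mid Y=y)}{Q(y)}\le4^{dJ}R_\pi(y),\qquad R_\pi(y)=\prod_{s\in A}\frac{2h_{\pi s}(f_{\pi s})}{B_s(f_s)}\,\mathbf 1[b_s=b_{\pi s}].\tag{3}$$

*Step 4: averaging over transcripts.* Let $\mathrm{cyc}(\pi)$ be the number of cycles of $\pi$, including fixed points. We claim that
$$E_Q[R_\pi^\theta]\le16^{|A|}M^{\mathrm{cyc}(\pi)}.\tag{4}$$
Put $z=|2f-D_s|$. Hoeffding's inequality gives $B_s(f)\le e^{-z^2/(2d)}$. Also
$$\frac{2\kappa z}d\le\frac{\eta z^2}{4d}+\frac{4\kappa^2}{\eta d},$$
so the hypothesis on $c$ gives $h_s(f)\le2e^{\eta z^2/(4d)}$. Hence $B_s(f)^\eta h_s(f)\le2e^{-\eta z^2/(4d)}$, and
$$\max_fB_s^\eta h_s\le2,\qquad\sum_fB_s^\eta h_s\le2\big(1+\sqrt{\pi d/\eta}\big)\le2M,\qquad\sum_fB_sh_s\le4.\tag{5}$$
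(Under the square root, $\pi$ is the numerical constant.) The last bound uses $Ee^{S^2/(4D)}\le\sqrt2$ for a sum $S$ of $D$ independent signs.

Condition on the subjects' own codes. The $f_s$ remain independent, and each $b_s-f_s$ is now constant. The expectation factors over the orbits of $\pi$, which are disjoint directed paths and cycles. On each orbit, the indicators make one $f_s$ determine all the others.

After multiplication by its probability $B_s(f_s)$, each $s\in A$ contributes at most $2B_s^\eta h_s$. The last point of a path lies outside $A$ and contributes at most $B_sh_s$. By (5), a path with $i\ge1$ arrows contributes at most $4^{i+1}\le16^i$, and a cycle with $i$ arrows at most $4^iM$. This proves (4).

*Step 5: summing over patterns.* Split (1) according to the pattern. Apply $(\sum x_\omega)^\theta\le\sum x_\omega^\theta$, and then Jensen's inequality conditionally on $Y$. By (2), (3), (4) and $d^{-\theta}=e/d$, the conditional expectation of $Z(X_t,Y)^\theta$ is at most
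$$\sum_\omega(4^dn^{-\theta})^J\,(2e/d)^{|A|-a}\,16^{|A|}M^{\mathrm{cyc}(\pi)}.$$

Build $\pi$ one pair $(s,\pi s)$ at a time, and charge a factor $M$ whenever a cycle closes. Whatever has been built so far, at most one value of $\pi s$ closes a cycle for a given $s$.

Consider a component whose top pair is given. That pair has weight at most $16M$. If the component has $i$ further subjects, it has at most $4^i$ shapes as an ordered rooted tree. Each further subject $s$ has at most $\kappa$ choices, and so does $\pi s$. The total weight of these choices is at most
$$\frac{32e}d\,\kappa(\kappa+M)\le128e\,\kappa\sqrt{\frac{\log d}d}\le\frac18.$$
The component therefore contributes at most $16M\sum_i(4/8)^i=32M$, whatever the earlier components were.

The first top pair is $(t,t)$, and by (i) all others arise from hits. So
$$H\le32M\sum_{J\ge0}\Big(r^2d^3\,4^d\,(1+32M\kappa^2)\,n^{-\theta}\Big)^J.$$
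Since $r^2n^{-\theta}\le n^{-\eta}\to0$, this is at most $64M$ for large $n$. ∎

Propositions 2 and 4 together give the threshold.

**Corollary 2.** *Fix the maximum number of coupons $c$ and a sufficiently large degree $d$, and let $C$ be as in Proposition 2. Suppose that $(\log n)^{C+1}\le r\le n^{1/3}$, and let $t$ be a uniformly chosen subject.*

- *If $|\Omega|=2$, every list of $o(n)$ people misses $X_t$ with probability $1-o(1)$.*
- *If $|\Omega|=m\ge3$, then $\mathcal A(t)=\{X_t\}$ with probability at least $1-\frac1{m-1}-o(1)$.*

### 3.2 Loss of Anonymity when Coupons Are Many

The next proposition shows that the coupon bound in Proposition 4 has the right order.

**Proposition 5.** *Let $d$ be sufficiently large, and let $c=\lceil300\sqrt{d/\log d}\,\rceil$. There is $h=\log_2\log n+O(\log d)$ with the following property. If every subject in waves $0,\dots,h$ recruits at least $c$ others, the observer can compute a list that, with probability $1-o(1)$, contains the seed and has at most $(\log n)^{O(\log d)}$ members.*

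*Proof.* Use only $c$ recruits of each subject. Put $D=d-1$, and let $B$ be the $\mathrm{Bin}(D,1/2)$ law.

Consider the part of $G$ beyond a directed edge, to a depth at which it is a tree. Label each vertex by the number of its $D$ children that have code 1. These labels are independent with law $B$. The transcript reveals the label of each subject other than the seed.

We construct tests of whether a vertex $v$ is a subject $s$, using only the labels of their strict descendants. A test has *level* $\varepsilon$ if, for every fixed transcript, it accepts an independently labeled tree with probability at most $\varepsilon$. Its *power* is its probability of accepting $v=X_s$. The test that always accepts has level 1 and power 1.

*Step 1: accumulating weak evidence.* Suppose that we have a test of level $\varepsilon\in[d^{-1/4},1]$ and power at least $3/4$. Using one more wave, we construct a test of level $e^{-20/\varepsilon}$ and power at least $3/4$.

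Let $W=\{b:DB(b)\ge d^{1/4}\}$. By Stirling's formula, $|W|\sim\sqrt{(d\log d)/2}$ as $d\to\infty$. Let $b_1,\dots,b_c$ be the labels of the recruits of $s$. Let $I$ index the recruits whose label lies in $W$ and is shared with no other recruit, and put
$$\Lambda=\sum_{i\in I}\frac1{DB(b_i)}.$$
Without the uniqueness condition, this sum has mean $c|W|/D\to300/\sqrt2$ and variance $O(d^{-1/4})$. The condition removes at most a fraction $c\max B=o(1)$ of the mean. Hence $\Pr(\Lambda\ge200)\ge7/8$ for large $d$.

Put $w_i=1/(\varepsilon DB(b_i))\le1$ for $i\in I$, and $\mu=\sum_{i\in I}w_i=\Lambda/\varepsilon$. A child of $v$ scores $w_i$ if, for some $i\in I$, it has label $b_i$ and passes the old test for recruit $i$. Otherwise it scores 0. Let $S$ be the total score minus its expectation for an independently labeled tree. The new test accepts if $\Lambda\ge200$ and $S\ge\mu/2$.

For an independently labeled tree, the $D$ scores are independent and lie in $[0,1]$. Their sum has mean at most $c$, and variance at most $\sum_{i\in I}w_i^2DB(b_i)\varepsilon=\mu$. Bernstein's inequality gives $\Pr(S\ge\mu/2)\le e^{-\mu/10}$, which proves the claimed level.

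For $v=X_s$, condition on $b_1,\dots,b_c$. The true recruits have total score with mean at least $3\mu/4$ and variance at most $\mu/4$. Centering their scores subtracts at most $c^2/D\le1$. Conditionally on everything below the true recruits, the centered scores of the other children have mean zero and total variance at most $\mu$. When $\mu\ge200$, Chebyshev's inequality gives
$$\Pr(S<\mu/2)\le\frac{5\mu/4}{(\mu/4-1)^2}\le\frac18.$$
This proves the claimed power.

We have $e^{-20/\varepsilon}\le\varepsilon/2$, and a test of a given level also has every larger level. So $O(\log d)$ repetitions reach level $\exp(-20d^{1/4})\le d^{-4}/e$.

*Step 2: amplification.* From now on, accept if two distinct children of $v$ pass the previous test for two distinct recruits. A level $\varepsilon$ becomes at most $(cD\varepsilon)^2\le d^4\varepsilon^2$. A failure probability $\beta\le1/4$ becomes at most $c\beta^{c-1}\le\beta/2$. After $\lceil\log_2(2\log n)\rceil$ repetitions, the level is at most $n^{-2}$ and the power is $1-o(1)$. Let $h$ be the total number of repetitions in both steps.

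*Step 3: the list.* Let $t$ be the seed's first recruit. Apply the test for $t$ to every directed edge whose head has a tree as its ball of radius $h+1$, and list the tails of the accepted edges. With high probability the true edge is tested and accepted.

If the head of an edge is farther than $2h+2$ from $X_t$, its labels are independent of the transcript labels used. The probability that any such edge is accepted is at most $nd\cdot n^{-2}$. So with high probability the list has at most $d^{2h+4}$ members. ∎

## 4 Discussion

The number $n/|\Omega|$ of people who share a code does not measure the anonymity of a hashed respondent-driven sample. With three codes, a third of the population shares each subject's code, yet the subject's anonymity set is typically of bounded size. High degrees do not restore protection in regular graphs. Additional contacts give more candidates for each referral, but they make the candidates' records more distinctive in the same proportion.

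The only nontrivial hash space that escapes this argument has two elements. This is far below the sizes used for estimation: the estimators of [KLFD17] already show rising failure rates at 2,000 codes. Hashing may reassure subjects and frustrate an observer who sees codes in isolation. Against one who knows the network, hashed transcripts should be handled as identifying data.

All of our attacks use the links between individual records and the referral tree. The hashed estimators of [KLFD17] use that tree only to exclude referral edges and to group subjects by seed. Discarding the individual links after this step would block the attacks given here, although we have not proved that it provides anonymity.

### 4.1 Limitations

Propositions 2, 3 and 5 assume complete and accurate reports, and an observer who knows the network from which they are drawn. Proposition 1 needs less, since it applies to any known graph that contains the referral edges. We have not determined the critical hash size for noisy reports or a partly known network.

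Proposition 2 is asymptotic and assumes bounded degrees. Its bound weakens as $\Delta/\delta$ grows. We do not claim that sixteen is the best constant in Corollary 1, and we report no simulations.

Proposition 4 treats one seed and samples somewhat smaller than $\sqrt n$. Its constant is not optimized and forces very large degrees. It establishes that three is the exact threshold, but it does not justify a two-code design at the degrees met in the field. Propositions 4 and 5 determine the critical number of coupons only up to a constant factor.
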